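# Exponential Burst Amplification under Reduced-Overhead Scheduling on a Partially Full-Duplex IAB Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-duplex (FD) operation is meant to lower the latency of integrated access and backhaul (IAB) networks, and the FROM policy of Cho, Joo, and Roberts schedules such networks with little signaling. We ask whether reducing self-interference can make its delay much worse, and show that it can. We study a line of $2J$ relays with static channels whose link rates alternate between $1$ and $K\ge2$ packets per slot. It carries one downlink Bernoulli flow of any fixed rate $0<\lambda<1-1/K$. When self-interference is so low that all relays are FD, the steady-state mean delay of FROM is $O(J)$. When it is so high that all are half-duplex, the mean delay is $O(J\log J)$. At an intermediate level, where every second relay is FD, FROM is still throughput optimal. Yet its mean delay is within a polynomial factor of $(1-\lambda)^{-J}$ for infinitely many $J$, and is at least $\exp(\Omega(J^{1/4}))$ for all $J$. At this level, we also show that queue tails decay at a rate exponentially small in $J$ under every stable stationary policy that transmits greedily when queues are long. Pacing at the donor restores linear delay on this line without loss of throughput.

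## I. Introduction

Integrated access and backhaul (IAB) extends millimeter-wave coverage by relaying traffic from a donor over several wireless hops. A half-duplex (HD) relay cannot forward while it receives. A full-duplex (FD) relay can, provided that its incoming link tolerates the resulting self-interference (SI). Since strong links tolerate more SI than weak ones, a network of identical radios can contain both kinds of relay.

To limit signaling, several policies schedule such networks from the donor downward. For HD networks, [1] proposed a local max-weight rule in which each node decides after its parent. For FD networks, [2] introduced Floor-based Reduced-Overhead MaxWeight (FROM) and proved a downlink stability guarantee. That proof bounds the fluid draining time by a quantity exponential in the depth [2, App. D], and does not address whether such growth occurs. The simulations in [2] show that delay need not be monotone in SI, which is attributed there to changes in the floor rates. The latency benefit of FD was studied in [3] with a Jackson-network model.

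The growth of delay with the number of hops has been studied in other tandem models. Product-form tandems have linear mean delay [4]. When packets keep their service times along a path of $H$ hops, delay can grow as $H\log H$ [5]. For exponential servers under back-pressure, [6] showed that queues stay stochastically bounded below load $1/4$ and grow with the length of the line above it. For cyclic wireless schedules, [7] showed that stability does not ensure tight deadlines. Exponential growth is known when an adversary chooses injection times and routes [8], and for order variances in supply chains whose stages forecast demand [9]. To our knowledge, it has not been established for the mean delay of one lightly loaded Bernoulli flow over deterministic links.

We show that a partial FD upgrade has this effect. An HD relay must store the whole of an uninterrupted run of $L$ incoming packets. If the next relay is FD, it sends out these packets, and all that arrive in the meantime, without a gap. At arrival rate $\lambda$, the run grows to length $L/(1-\lambda)$. An HD relay in its place would pause whenever it received, and those pauses would let its child forward.

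This calculation follows a single burst and does not determine the mean delay. Under random traffic, many bursts grow together, and one burst can hold back the packets that another needs in order to grow. We handle this by contradiction. If the stationary backlog grew too slowly with depth, it could not stop a planted burst of fixed size, and that burst would make the stationary backlog large.

Our contributions concern a static line of $2J$ relays with alternating rates $1$ and $K$, carrying one downlink Bernoulli flow of rate $0<\lambda<1-1/K$.

1. We prove that the mean delay of FROM is $O(J)$ when all relays are FD and $O(J\log J)$ when all are HD.
2. When only the relays fed by strong links are FD, we prove that the mean delay $D_J$ satisfies $\limsup_J D_J^{1/J}=1/(1-\lambda)$, and that $D_J\ge\exp(\Omega(J^{1/4}))$ for all $J$. The link rates and floor rates are the same in all three cases.
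3. In this mixed case, we bound the queue tail from below at every depth for all stable stationary policies that are greedy at long queues. These include every throughput-optimal monotone local rule.
4. We show that a donor that knows $K$ can restore delay $O(J)$ by pacing.

Section II describes the model. Sections III and IV analyze FROM, and Section V treats other policies. Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model

### A. Structure of the IAB Line

We specialize the model of [2] to a line consisting of the donor, relays $1,\dots,2J$, and one user. Link $n$ enters relay $n$, and link $2J+1$ is the access link. Each relay has one panel for each of its two links. Channels are constant, with no outages or control delay.

There are two modulation and coding levels. They carry $1$ and $K$ packets per slot, where $K\ge2$ is an integer, and require signal-to-interference-plus-noise ratios (SINRs) $\gamma_1<\gamma_K$. Odd links are *weak* and even links are *strong*, with signal-to-noise ratios satisfying

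$$
\gamma_1\le\mathsf{SNR}_w<\gamma_K,\qquad \mathsf{SNR}_s/\gamma_K>\mathsf{SNR}_w/\gamma_1 .
$$

All relays have the same interference-to-noise ratio $\mathsf{INR}$. A relay that transmits while receiving has SINR $\mathsf{SNR}/(1+\mathsf{INR})$. As in [2], it may do so only if this is at least $\gamma_1$. We call the relay FD in that case and HD otherwise. We compare three regimes.

| SI regime | Condition | Odd relays | Even relays |
|---|---|---|---|
| Low | $1+\mathsf{INR}\le\mathsf{SNR}_w/\gamma_1$ | FD | FD |
| Intermediate | $\mathsf{SNR}_w/\gamma_1<1+\mathsf{INR}\le\mathsf{SNR}_s/\gamma_K$ | HD | FD |
| High | $1+\mathsf{INR}>\mathsf{SNR}_s/\gamma_1$ | HD | HD |

In each regime and under every feasible schedule, an active link $n$ has rate $R_n=1$ if $n$ is odd and $R_n=K$ if $n$ is even. An HD relay needs $1+1/K$ slots per packet. Hence throughput under intermediate or high SI is at most

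$$
c:=K/(K+1).
$$

### B. Queueing Model

In each slot, one packet arrives at the donor with probability $\lambda\in(0,c)$, independently across slots. A packet received in one slot can be forwarded from the next slot on. Let $q_n(t)$ be the queue of relay $n$ at the start of slot $t$, and let $s_n(t)\in\{0,1\}$ indicate whether link $n$ is active. Let $F_n(u,t)$ count the packets crossing link $n$ in slots $u,\dots,t-1$.

Relays $2j-1$ and $2j$ form *stage* $j$. We write

$$
a_j:=q_{2j-1},\quad b_j:=q_{2j},\quad N_j:=F_{2j+1},\quad Z_j:=\sum_{i=1}^j(a_i+b_i).
$$

Stage $j$ has input $N_{j-1}$ and output $N_j$, and

$$
N_j(u,t)=N_0(u,t)+Z_j(u)-Z_j(t).\tag{1}
$$

Throughout, $G:=1/(1-\lambda)$. The letter $C$ denotes positive constants that depend only on $K$ and $\lambda$ and may change between occurrences.

### C. Scheduling Policy

Under FROM [2, Sec. IV-A], each node learns its parent's decision and then maximizes a sum of queue lengths times rates over its own links. An outgoing backhaul is valued at its *floor*, the lowest rate that the child's permitted actions can cause. It may be activated only if its queue is at least this floor. An access link needs a nonempty queue.

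On our line, the floors equal $R_n$, and a permitted transmission never lowers the incoming rate. A node therefore transmits whenever it is permitted to and has enough packets. The donor forwards each packet at once, so the variables $s_1(t)$ are i.i.d. Bernoulli($\lambda$). The relays follow

$$
s_{n+1}(t)=\begin{cases}\mathbf 1\{q_n(t)\ge R_{n+1}\},& n\text{ FD},\\ (1-s_n(t))\,\mathbf 1\{q_n(t)\ge R_{n+1}\},& n\text{ HD},\end{cases}
$$

$$
q_n(t+1)=q_n(t)+R_ns_n(t)-R_{n+1}s_{n+1}(t).\tag{2}
$$

The relay queues form a Markov chain, which we restrict to the states reachable from the empty state. It is irreducible, because bringing the total input to a multiple of $K$ and then stopping the input empties the relays one after another. The empty state has a self-loop, so the chain is aperiodic.

In each regime, we will bound $\mathbb E[Z_J(t)]$ uniformly in $t$ for the chain started empty. This gives positive recurrence, and Fatou's lemma passes the bound to the stationary mean, denoted by $z_J$. The first $j$ stages do not depend on later ones, so $Z_j$ has stationary mean $z_j$ in every longer line. By Little's law, the mean end-to-end delay is

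$$
D_J=1+z_J/\lambda\ge 2J+1 .
$$

## III. Delay of FROM under Low and High Self-Interference

When all relays of the line have the same duplex mode, delay is nearly linear in depth.

**Theorem 1.** *Let $0<\lambda<c$.*

1. *Under low SI, no relay queue exceeds $K$, and $D_J\le1+2KJ/\lambda$.*
2. *Under high SI, there is $\theta>0$, depending only on $K$ and $\lambda$, such that $\Pr\{q_n\ge y\}\le Cne^{-\theta y}$ in steady state for all $n$ and $y\ge0$. Consequently, $D_J\le CJ\log(J+1)$.*

*Proof.* See Appendix A. ∎

With equal link rates, the HD rule in (2) is the carrier rule of the box-ball system [10], [11], which conserves the size of its largest soliton. The proof of part 2 uses a two-rate analog of that fact.

## IV. Delay of FROM under Intermediate Self-Interference

### A. Upper Bound on the Backlog

We first bound the growth of burstiness across a stage, using traffic envelopes in the manner of [12].

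**Proposition 1.** *Under intermediate SI, if $0<\lambda<c$, then FROM is stable and $z_J\le CJ^2G^J$ for every $J$.*

*Proof.* See Appendix B. ∎

In particular, FROM is throughput optimal in this regime.

### B. Lower Bound on the Backlog

We measure the stationary backlog against the growth of an isolated burst by

$$
\rho_j:=\sqrt{z_j/G^j},\qquad S_J:=\sum_{j=1}^J\rho_j .
$$

A burst of size proportional to $(1+S_J)^2$ turns out to be large enough to keep growing through $J$ stages. Accounting for its probability gives the following inequality.

**Proposition 2.** *Under intermediate SI, if $0<\lambda<1-1/K$, then for every $J$,*

$$
z_J\ge G^J\exp\{-C(1+S_J)^2\}.\tag{3}
$$

*Proof.* See Appendix C. ∎

### C. Growth of the Mean Delay

**Theorem 2.** *Under intermediate SI, if $0<\lambda<1-1/K$, the mean delay of FROM satisfies*

1. *$D_J\le CJ^2G^J$ for every $J$;*
2. *$D_J\ge G^J/J^3$ for infinitely many $J$;*
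3. *$D_J\ge\exp(J^{1/4}/C)$ for every $J$.*

*In particular,*

$$
\limsup_{J\to\infty}D_J^{1/J}=\frac1{1-\lambda}.
$$

*Proof.* Part 1 follows from Proposition 1.

If $\sum_j\rho_j$ were finite, (3) would bound $\rho_J$ away from zero, which is a contradiction. The series therefore diverges, so $\rho_J\ge J^{-3/2}$ infinitely often. Since $D_J\ge z_J$, this proves part 2.

For part 3, let $m=\lceil\log_G D_J\rceil$. Proposition 1 gives $\rho_j\le Cj$. For $j\le J$, we also have $z_j\le z_J\le G^m$, and so $\rho_j\le G^{(m-j)/2}$. Using the first bound for $j\le m$ and the second for $j>m$ gives $S_J\le Cm^2$. Then (3) yields $m\log G\ge J\log G-Cm^4$, so $J\le Cm^4$. Finally, $m\le C\log D_J$ because $D_J\ge3$. ∎

Lowering SI from the high to the intermediate regime only adds feasible schedules. Nevertheless, it changes the mean delay of FROM from nearly linear to superpolynomial, however light the fixed load is.

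## V. Other Reduced-Overhead Policies

### A. Eventually Greedy Policies

Raising the transmission thresholds of FROM, or hesitating at short queues, does not remove the amplification of large bursts.

**Definition 1.** A stationary policy is *eventually greedy* if there is a function $\phi$, with $\phi(q)\to1$ as $q\to\infty$, such that the following holds at the donor and at every relay. Given the past and its parent's current decision, a node that holds $q\ge1$ packets and is permitted to transmit does so with probability at least $\phi(q)$. A transmission on link $n$ carries $\min\{q,R_n\}$ packets, and empty nodes do not transmit.

**Theorem 3.** *Under intermediate SI, let $0<\lambda<1-1/K$ and $J\ge1$. Every stationary distribution of an eventually greedy policy satisfies*

$$
\liminf_{y\to\infty}\frac1y\log\Pr\{a_J\ge y\}\ge-(1-\lambda)^{J-1}\log\frac1\lambda .\tag{4}
$$

*Proof.* See Appendix D. ∎

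By contrast, the decay rate $\theta$ in Theorem 1 does not depend on depth. The proof also shows that, in the fluid limit, a run of length $x$ creates a backlog of $G^{J-1}x$ at stage $J$. Exponential dependence on depth in the draining time of [2] is therefore unavoidable.

A *monotone local rule* lets a node, when permitted, transmit with a probability that is a nondecreasing function of its own queue length. This function may depend only on the node's duplex mode and the rates of its incident links.

**Corollary 3.1.** *If a monotone local rule stabilizes every line at every Bernoulli arrival rate below that line's capacity, then it satisfies (4) in the setting of Theorem 3.*

*Proof.* Suppose that the function used by some node of our line has limit $p<1$. If the node is an odd relay, consider a two-hop line with the same link rates and duplex mode. Its capacity is $c$, but stability requires $\lambda\le pK(1-\lambda)$, which fails near $c$. If the node is an even relay or the donor, the corresponding two-hop or one-hop line has capacity $1$, but stability requires $\lambda\le p$. Thus all limits equal $1$, and the rule is eventually greedy. ∎

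### B. Pacing at the Donor

A donor that knows the rate of a link beyond its own can avoid the amplification on this line. A *paced* donor waits until it holds $K$ packets, sends them in $K$ consecutive slots, stays silent for one slot, and repeats.

**Proposition 3.** *Under intermediate SI, let $0<\lambda<c$. If the donor is paced and the relays run FROM, the mean delay is at most $(K+1)J+C$.*

*Proof.* A batch entering a stage in slots $t,\dots,t+K-1$ crosses the strong link in the silent slot $t+K$. It leaves in slots $t+K+1,\dots,t+2K$. Each stage therefore shifts the whole input pattern by $K+1$ slots.

At the donor, completed batches have i.i.d. interarrival times with mean $K/\lambda>K+1$, and each needs $K+1$ slots of service. The mean time that a packet spends there is finite and does not depend on $J$. ∎

## VI. Numerical Example

The mechanism can be computed exactly for periodic traffic. Let $K=4$, start from an empty line, and let link 1 carry a batch of four packets in slots $[8i,8i+4)$ for each $i\ge0$. The load is $1/2$, and no queue exceeds $4$. Now delay only the first batch by four slots, so that it joins the second.

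Under intermediate SI, suppose that a stage receives a run of $k$ batches ending at time $\tau$. Suppose that single batches follow, ending at times $\tau+8i$ for $i\ge1$. By time $\tau+8i$, the HD relay has received $k+i$ batches and begins four free slots. By induction on $i$, it releases batches $2i+1$ and $2i+2$ by slots $\tau+8i$ and $\tau+8i+1$, respectively, as long as their indices are at most $2k-1$.

The FD relay thus sends $2k-1$ batches without a gap. Batch $2k$ follows after four idle slots, and the periodic pattern resumes. Starting from $k=2$, the peak of $a_j$ is $2^{j+1}+4$. The other two rows below follow from Theorem 1 and Lemma 1.

| Peak of $a_j$ | $j=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Low SI | 4 | 4 | 4 | 4 | 4 | 4 |
| Intermediate SI | 8 | 12 | 20 | 36 | 68 | 132 |
| High SI | 8 | ≤ 8 | ≤ 8 | ≤ 8 | ≤ 8 | ≤ 8 |

## VII. Conclusion

On a static two-rate IAB line with Bernoulli load $\lambda<1-1/K$, FROM has nearly linear mean delay when all relays are FD or all are HD. When only the relays fed by strong links are FD, the upper growth rate of its mean delay is exactly $1/(1-\lambda)$ per pair of hops. Large bursts are amplified at the same rate under every eventually greedy policy, and donor pacing removes the effect on this line.

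We have not proved that $D_J^{1/J}$ converges, and our lower bounds do not cover loads in $[1-1/K,c)$. The bounds for HD operation and for pacing are specific to this line. Finding a reduced-overhead policy that needs no queue feedback and has polynomial delay on general trees with fading is a direction for future work.

## Appendix A. Proof of Theorem 1

In this appendix and the next, the relays are empty at time $0$.

### A. Proof of 1)

An odd relay receives at most one packet per slot and transmits as soon as it holds $K$. Its queue is therefore at most $K$, and its transmissions are at least $K$ slots apart. By induction, the following even relay holds at most one packet when a batch is sent to it, and it sends that packet in the same slot. Its queue is also at most $K$. ∎

### B. Proof of 2)

Call a slot *wasted* at an HD relay $k$ if neither link $k$ nor link $k+1$ is active. Let $u_k(t)$ be the largest $u\le t$ such that slot $u-1$ is wasted at $k$, or $0$ if there is none. For $u=u_k(t)$, (2) gives

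$$
q_k(u)<R_{k+1},\qquad s_k(v)+s_{k+1}(v)=1\quad(u\le v<t).\tag{5}
$$

**Lemma 1.** *Under high SI, for any input sequence, $k\ge2$, and $u=u_k(t)$,*

$$
\lceil q_k(t)/K\rceil\le\lceil q_{k-1}(u)/K\rceil,\qquad F_k(u,t)\ge c(t-u)-1 .
$$

*Proof.* If link $k-1$ is active in a slot of $[u,t)$, then link $k$ is not, so link $k+1$ is active by (5). Since $R_{k-1}=R_{k+1}$, the sum $q_{k-1}+q_k$ does not increase on $[u,t]$. Hence $q_k(t)\le q_{k-1}(u)+q_k(u)$.

If $k$ is even, then $q_k(u)=0$. If $k$ is odd, links $k-1$ and $k+1$ are strong, so $q_{k-1}+q_k$ is always a multiple of $K$. As $q_k(u)<K$, this sum equals $K\lceil q_{k-1}(u)/K\rceil$ at time $u$. The first claim follows in both cases.

For the second claim, (5) and $F_{k+1}(u,t)\le F_k(u,t)+q_k(u)$ give

$$
t-u=\frac{F_k(u,t)}{R_k}+\frac{F_{k+1}(u,t)}{R_{k+1}}\le\frac{F_k(u,t)}c+1 .\qquad∎
$$

Fix a relay $n$ and a time $T$. Set $t_n=T$, $t_{k-1}=u_k(t_k)$ for $k=n,\dots,2$, and $m=q_1(t_1)$. Lemma 1 gives $q_k(t_k)\le m+K-1$ for all $k\le n$. Since $F_k(0,t)=F_{k-1}(0,t)-q_{k-1}(t)$,

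$$
\sum_{k=2}^nF_k(t_{k-1},t_k)=F_n(0,T)-F_1(0,t_1)+\sum_{k=1}^{n-1}q_k(t_k).
$$

Using $F_n(0,T)\le F_1(0,T)$ and the second claim of Lemma 1, we obtain

$$
N_0(t_1,T)\ge c(T-t_1)-n(m+K).
$$

For a fixed time $v$, the variables $q_1(v)$ and $N_0(v,T)$ are independent. A union bound over the values of $t_1$ and $m$ gives

$$
\Pr\{q_n(T)\ge y\}\le\sum_{m\ge(y-K)^+}\sum_{v=0}^T\Pr\{q_1(v)=m\}\Pr\{N_0(v,T)\ge c(T-v)-n(m+K)\}.\tag{6}
$$

By (5),

$$
q_1(v)\le K+\max_{u\le v}\,[(K+1)N_0(u,v)-K(v-u)].
$$

This is the maximum of a random walk with bounded steps and negative drift. Hence $\Pr\{q_1(v)=m\}\le Ce^{-2\theta m}$ for some $\theta>0$, uniformly in $v$.

When $T-v\ge2n(m+K)/(c-\lambda)$, Hoeffding's inequality bounds the last factor in (6) by $e^{-(c-\lambda)^2(T-v)/2}$. The sum of that factor over all $v$ is thus at most $Cn(m+K)$. It follows that $\Pr\{q_n(T)\ge y\}\le Cne^{-\theta y}$, and so $\mathbb E[q_n(T)]\le C\log(n+1)$. Both bounds are uniform in $T$ and pass to the steady state. ∎

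## Appendix B. Proof of Proposition 1

Fix $T$. We say that $N_j$ has *envelope* $(\mu,\sigma,\epsilon)$ if

$$
N_j(u,t)\le\mu(t-u)+\sigma+\epsilon(T-t)\qquad(0\le u\le t\le T).
$$

**Lemma 2.** *Suppose that $N_{j-1}$ has envelope $(\mu,\sigma,\epsilon)$, with nonnegative parameters and $\mu\le c$. Let*

$$
g=\frac1{1-\mu},\quad\epsilon'=g\epsilon,\quad\mu'=\mu+\epsilon',\quad\sigma'=g\sigma+K .
$$

*If $\mu'\le1$, then $N_j$ has envelope $(\mu',\sigma',\epsilon')$, and $a_j(T)+b_j(T)\le\sigma'$.*

*Proof.* Take $w\le t\le T$. Let $v\le w$ be the last time with $b_j(v)=0$, and let $u=u_{2j-1}(v)$. By (5), the HD relay transmits in exactly $H=v-u-N_{j-1}(u,v)$ slots of $[u,v)$. Hence

$$
a_j(v)+N_{j-1}(v,t)\le K-1+N_{j-1}(u,t)-KH .\tag{7}
$$

The envelope on $[u,v)$ gives $v-u\le g[H+\sigma+\epsilon(T-v)]$. Since $\mu\le c$ means $\mu g\le K$,

$$
\mu(v-u)-KH\le\mu g[\sigma+\epsilon(T-t)+\epsilon(t-v)].
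$$

Apply the envelope on $[u,t)$ in (7), and then use this inequality and $1+\mu g=g$. The result is

$$
a_j(v)+N_{j-1}(v,t)\le K-1+\mu'(t-v)+g\sigma+\epsilon'(T-t).
$$

Because $b_j(v)=0$, the left side equals $N_j(v,t)+a_j(t)+b_j(t)$. The FD relay transmits in slots $v+1,\dots,w-1$, so $N_j(v,w)\ge\mu'(w-v)-1$. Subtracting gives

$$
N_j(w,t)+a_j(t)+b_j(t)\le\mu'(t-w)+\sigma'+\epsilon'(T-t),
$$

which implies both claims. ∎

Since $Z_J$ is nondecreasing in $J$, it suffices to treat large $J$. Let $\delta=1/J$, with $\lambda+2\delta\le c$. Put $\bar g=1/(1-\lambda-2\delta)$, so that $\bar g^J\le CG^J$. Set $\mu_0=\lambda+\delta$ and $\epsilon_0=\delta^2\bar g^{-J}$. Let $\sigma_0$ be the smallest number for which $N_0$ has envelope $(\mu_0,\sigma_0,\epsilon_0)$.

Induction with Lemma 2 gives, for $j\le J$, envelopes with

$$
\epsilon_j\le\bar g^j\epsilon_0\le\delta^2,\qquad\mu_j\le\mu_0+j\delta^2\le\lambda+2\delta,\qquad\sigma_j\le\bar g^j(\sigma_0+C).
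$$

Therefore $Z_J(T)\le\sum_{j=1}^J\sigma_j\le CG^J(\sigma_0+1)$.

Hoeffding's lemma gives $\mathbb E[e^{8\delta(s_1(t)-\mu_0)}]\le1$. Apply the supermartingale maximal inequality backward from each endpoint $t\le T$, and sum over $t$:

$$
\Pr\{\sigma_0\ge y\}\le\sum_{i\ge0}e^{-8\delta(y+\epsilon_0i)}\le\Big(1+\frac1{8\delta\epsilon_0}\Big)e^{-8\delta y}.
$$

The logarithm of the prefactor is at most $CJ$, so $\mathbb E[\sigma_0]\le CJ^2$. Hence $\mathbb E[Z_J(T)]\le CJ^2G^J$, uniformly in $T$. ∎

## Appendix C. Proof of Proposition 2

We compare two copies of the system that have the same state at time $0$ and different inputs. Quantities in the second copy carry hats. A weak link with packet counts $N$ and $\hat N$ has a *front* $(\tau,L)$, for integers $0\le L\le\tau$, if

- the hatted link is active in every slot of $[\tau-L,\tau)$, and
- $\hat N(0,t)=N(0,t)$ for all $t\ge\tau$.

Set $\kappa=K(1-\lambda)-1>0$ and $C_0=G(K/\kappa+4)$.

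**Lemma 3.** *Consider a stage with queues $a,b$ whose input $N$ has a front $(\tau,L)$. Let $1\le\xi\le L$ and $T\ge G\tau+C_0\xi$. Suppose that the unhatted copy satisfies*

$$
a(t)+b(t)\le\xi,\qquad|N(u,t)-\lambda(t-u)|\le\xi\qquad(0\le u\le t\le T).\tag{8}
$$

*Then $\hat a(\tau)\ge L$, and the output has a front $(\tau',L')$ with*

$$
\tau'\le G\tau+C_0\xi,\qquad L'\ge GL-C_0\xi .
$$

*Proof.* *Step 1: The copies are ordered after $\tau$.* The hatted HD relay receives throughout $[\tau-L,\tau)$ and cannot transmit. Thus $\hat a(\tau)\ge L\ge a(\tau)+b(\tau)$.

For $t\ge\tau$, the two HD relays have received the same number of packets, so $\hat a-a$ is a multiple of $K$. They also have the same input in each slot. The difference therefore changes by at most $K$ per slot, and it stays zero once it is zero. Hence $\hat a\ge a$ from $\tau$ on. Moreover, if $\hat a(v)<K$ for some $v\ge\tau$, then $\hat a=a$ from $v$ on.

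Let $\Delta=\hat a+\hat b-a-b$, so that $\Delta(\tau)\ge0$. For $t\ge\tau$,

$$
\Delta(t+1)-\Delta(t)=\mathbf 1\{b(t)>0\}-\mathbf 1\{\hat b(t)>0\}.
$$

This increment is at least $-1$. It is nonnegative when $\Delta(t)=0$, since then $\hat b(t)\le b(t)$. Hence $\Delta\ge0$ from $\tau$ on.

*Step 2: The copies meet when the hatted FD relay empties.* Let $w=\tau+\lfloor K\xi/\kappa\rfloor+1$, and suppose that $\hat b(t)=0$ for some $t\in[w,T]$. If $\hat a\ge K$ held throughout $[\tau,t)$, the hatted HD relay would transmit in every slot without input. By (8), this would give

$$
\hat b(t)\ge K[t-\tau-N(\tau,t)]-(t-\tau)\ge\kappa(t-\tau)-K\xi>0,
$$

a contradiction. Step 1 therefore gives $\hat a(t)=a(t)$, and $\Delta(t)\ge0$ forces $b(t)=0$. The two copies of the stage are in the same state at time $t$.

At most one packet leaves the stage per slot, so

$$
\xi\ge\hat a(t)+\hat b(t)\ge L+N(\tau,t)-(t-\tau)\ge L-\xi-(t-\tau)/G .
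$$

Consequently,

$$
t-\tau\ge G(L-2\xi).\tag{9}
$$

*Step 3: The new front.* Let $\tau'\le\infty$ be the first time $t\ge w$ with $\hat b(t)=0$. The hatted output is active throughout $[w,\tau')$. For $w\le t\le\min\{\tau',T\}$, counting the available packets gives

$$
t-w\le a(0)+b(0)+N(0,t)\le\lambda t+2\xi,
$$

that is, $t\le G(w+2\xi)$.

The integer $t^*=\lfloor G(w+2\xi)\rfloor+1$ violates this bound and satisfies $w\le t^*\le G\tau+C_0\xi\le T$. Hence $\tau'<t^*$. By Step 2, the states agree at $\tau'$. The initial states and cumulative inputs agree as well, so the cumulative outputs agree from $\tau'$ on.

Thus $(\tau',L')$ is a front with $L'=\tau'-w$. By (9),

$$
L'\ge G(L-2\xi)-K\xi/\kappa-1\ge GL-C_0\xi .\qquad∎
$$

*Proof of Proposition 2.* Let the unhatted system be stationary. Set $x=\lceil C_1(1+S_J)^2\rceil$, where the constant $C_1$ is chosen below. Form the hatted input by moving the packets that link 1 carries in $[0,x)$ to the last $N_0(0,x)$ slots of that interval. Link 1 then has the front $(x,N_0(0,x))$.

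This rearrangement preserves the probability of each binary word of length $x$, and at most $2^x$ words have the same image. The word is independent of the initial state and of the later input. The law of the hatted process is therefore at most $2^x$ times the stationary law.

For $0\le j\le J$, define

$$
T_j=2xG^j,\qquad Y_j=\max_{0\le t\le T_j}Z_j(t),\qquad\xi_j=1+Y_j+2\max_{0\le t\le T_j}|N_0(0,t)-\lambda t| .
$$

By (1), stage $j\ge1$ satisfies (8) with $\xi=\xi_j$ and $T=T_j$.

The process $Z_j$ rises by at most one per slot. If $Y_j=Z_j(0)+r$, it visits each of the $r$ values above $Z_j(0)$, so $r^2/2\le\sum_{1\le t\le T_j}Z_j(t)$. Stationarity and Jensen's inequality give

$$
\mathbb E[Y_j]\le z_j+\sqrt{2T_jz_j}=G^j(\rho_j^2+2\sqrt x\,\rho_j).\tag{10}
$$

Doob's $L^2$ inequality bounds the mean of the last maximum in $\xi_j$ by $\sqrt{T_j}$. Therefore

$$
\mathbb E\sum_{j=0}^J\frac{\xi_j}{G^j}\le C\sqrt x+S_J^2+2\sqrt x\,S_J\le\frac{\lambda x}{8C_0},
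$$

where the last inequality holds for a sufficiently large $C_1$ that depends only on $K$ and $\lambda$. Write $e_j=C_0\sum_{i=0}^j\xi_i/G^i$. By Markov's inequality, the event $\mathcal E=\{e_J\le\lambda x/4\}$ has probability at least $1/2$.

We claim that on $\mathcal E$, for $0\le j\le J$, link $2j+1$ has a front $(\tau_j,L_j)$ with

$$
\tau_j\le G^j(x+e_j),\qquad L_j\ge G^j(\lambda x-e_j).\tag{11}
$$

*Base case.* The front $(x,N_0(0,x))$ satisfies (11), because $N_0(0,x)\ge\lambda x-\xi_0$.

*Induction step.* Assume (11) for $j-1$. Since $C_0\ge G$, we have $\xi_j\le\lambda xG^{j-1}/4\le L_{j-1}$. Also, $G\tau_{j-1}+C_0\xi_j\le G^j(x+e_j)\le T_j$. Lemma 3 applies to stage $j$ and gives (11) for $j$.

On $\mathcal E$, we conclude that $\hat Y_J\ge\hat a_J(\tau_{J-1})\ge L_{J-1}\ge\lambda xG^{J-1}/2$. The comparison of laws and (10) now give

$$
\frac{\lambda xG^{J-1}}4\le\mathbb E[\hat Y_J]\le2^x\,\mathbb E[Y_J]\le2^xG^J(\rho_J^2+2\sqrt x\,\rho_J).
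$$

If $\rho_J\ge1$, then (3) is immediate. Otherwise, the last bracket is at most $3x\rho_J$, so $\rho_J\ge\lambda2^{-x}/(12G)$. Squaring and substituting the value of $x$ proves (3). ∎

## Appendix D. Proof of Theorem 3

Choose a state with stationary probability $\pi_0>0$. Condition on starting there and on an arrival in each of the first $x$ slots. This event has probability $\pi_0\lambda^x$.

As in the standard fluid construction [13], divide time and packet counts by $x$, and let $x\to\infty$ with $J$ fixed. Increments per slot are bounded, so the scaled processes are tight and their limits are Lipschitz. In every limit, the queues start at zero. Arrivals have rate $1$ on $[0,1]$ and rate $\lambda$ afterward.

Consider the slots before $Tx$ in which a given node holds at least $\sqrt x$ packets, is permitted to transmit, and does not. Their expected number is at most $\lceil Tx\rceil\sup_{q\ge\sqrt x}(1-\phi(q))=o(x)$. Hence, in every limit, a node with a positive queue uses all its transmission opportunities. In particular, the donor's fluid queue stays zero.

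Let $\alpha,r,\alpha'$ be the fluid rates on the incoming, strong, and outgoing links of a stage. Almost everywhere,

$$
\begin{aligned}
\dot a&=\alpha-r,&&r\le K(1-\alpha),\ \text{with equality if }a>0,\\
\dot b&=r-\alpha',&&\alpha'\le1,\ \text{with equality if }b>0.
\end{aligned}
$$

Thus $a$ is the one-dimensional reflection at zero of $\int[\alpha-K(1-\alpha)]$, and $b$ is that of $\int(r-1)$. Both are determined by $\alpha$. The fluid limit is therefore unique, and the scaled processes converge to it in probability.

Suppose that $\alpha$ equals $0$ before $\tau-L$, equals $1$ on $[\tau-L,\tau]$, and equals $\lambda$ afterward. Then $a(\tau)=L$ and $b(\tau)=0$. After $\tau$, we have $r=K(1-\lambda)>1$ until $a$ empties, and $r=\lambda$ from then on. So $b$ is positive until

$$
a(t)+b(t)=L-(1-\lambda)(t-\tau)
$$

reaches zero. The output rate is thus $0$ before $\tau$, $1$ on $[\tau,\tau+GL]$, and $\lambda$ afterward. It has the same form as the input, with $GL$ in place of $L$.

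By induction, the fluid queue $a_J$ equals $G^{J-1}$ at time $\tau^*=1+G+\dots+G^{J-1}$. Using stationarity at slot $\lfloor x\tau^*\rfloor$, we obtain, for every $\varepsilon\in(0,1)$ and all large $x$,

$$
\Pr\{a_J\ge(1-\varepsilon)G^{J-1}x\}\ge\pi_0\lambda^x/2 .
$$

Taking $x=\lceil y/((1-\varepsilon)G^{J-1})\rceil$ and letting $y\to\infty$ and then $\varepsilon\to0$ proves (4). ∎

## References

[1] S. Gopalam, S. V. Hanly, and P. Whiting, "Distributed and local scheduling algorithms for mmWave integrated access and backhaul," *IEEE/ACM Trans. Netw.*, 2022.

[2] S. Cho, C. Joo, and I. P. Roberts, "Scheduling algorithms for millimeter-wave full-duplex integrated access and backhaul," arXiv:2611.29708, 2026.

[3] M. Gupta, I. P. Roberts, and J. G. Andrews, "System-level analysis of full-duplex self-backhauled millimeter wave networks," *IEEE Trans. Wireless Commun.*, 2023.

[4] J. B. Martin, "Batch queues, reversibility and first-passage percolation," arXiv:0902.2026, 2009.

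[5] A. Burchard, J. Liebeherr, and F. Ciucu, "On superlinear scaling of network delays," *IEEE/ACM Trans. Netw.*, 2011.

[6] A. L. Stolyar, "Large number of queues in tandem: Scaling properties under back-pressure algorithm," arXiv:1002.3940, 2010.

[7] N. Jones and E. Modiano, "Scheduling in multi-hop wireless networks with deadlines," arXiv:2604.17493, 2026.

[8] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, 2001.

[9] F. Chen, Z. Drezner, J. K. Ryan, and D. Simchi-Levi, "Quantifying the bullwhip effect in a simple supply chain: The impact of forecasting, lead times, and information," *Manage. Sci.*, 2000.

[10] D. Takahashi and J. Satsuma, "A soliton cellular automaton," *J. Phys. Soc. Japan*, 1990.

[11] P. A. Ferrari, C. Nguyen, L. T. Rolla, and M. Wang, "Soliton decomposition of the box-ball system," *Forum Math. Sigma*, 2021.

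[12] R. L. Cruz, "A calculus for network delay," Parts I and II, *IEEE Trans. Inf. Theory*, 1991.

[13] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, 1995.
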